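\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Loss}{\mathbf{L}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\learner}{\textnormal{learner}}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\w}{\omega}
\newcommand{\g}{\gamma}
\newcommand{\To}{\longrightarrow}

\title[A Short Proof of AA-Optimality for Quasi-Sums]{A Short Proof of the Optimality of the\\ Aggregating Algorithm for Quasi-Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
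In learning under expert advice, no learner can improve on the constants in the loss bound of the Aggregating Algorithm. Cabrera Pacheco, Derr and Williamson showed that this holds for every continuous, strictly increasing and associative aggregation of losses. They deduce it from two classical results, Acz\'el's representation theorem and Vovk's lower bound, the second of which rests on large deviations. In this paper we give a short proof that assumes neither result. The new step is an environment that keeps the same weights as the Aggregating Algorithm. It can exploit a failed substitution whenever no single expert is heavy, and the learner's own guarantee prevents any expert from becoming heavy. The only probabilistic tool is Chebyshev's inequality, applied within one round.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A learner who is advised by $n$ experts is usually judged by the sum of its losses. \citet{cabrera2024} replace the sum by an arbitrary continuous, strictly increasing and associative aggregation $\A$. Every such aggregation is a quasi-sum,
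\begin{align*}
\A_m(x_1,\ldots,x_m)=u^{-1}\big(u(x_1)+\cdots+u(x_m)\big).
\end{align*}
Their main theorem determines the constants $c$ and $a$ for which a learner can guarantee
\begin{align*}
\A_T(\learner)\le u^{-1}\big(c\,u(\A_T(\theta))+a\ln n\big)
\end{align*}
for all $n$, all times $T$ and all experts $\theta$. They are exactly the constants that the Aggregating Algorithm (AA) of \citet{vovk1990}, adapted to $u$, achieves for some learning rate \citep[Theorem~6.7]{cabrera2024}.

Their proof is a reduction. It obtains $u$ from \citet{aczel1948} and then applies Theorem~1 of \citet{vovk1998} to the loss composed with $u$. The difficulty lies in the necessity part of Vovk's theorem. Vovk lets the experts predict at random and uses large deviation theory to show that, over the whole game, one of them is lucky enough to beat the learner. The resulting rate functions must then be related to the constants of the AA. We know of no other proof in this generality.\footnote{\citet{haussler1998} prove matching lower bounds for binary outcomes under smoothness assumptions on the loss. For $c=1$, Watkins extended the necessity part to each fixed number of experts; see \citep{vovk2009}.}

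We prove the theorem from the definitions, for arbitrary outcome spaces and possibly infinite losses. First, we construct the generator $u$ (Section~\ref{sec:quasi}). Then, we derive the bound of the AA (Section~\ref{sec:aa}). These two steps follow classical lines and are included so that nothing is assumed. Finally, we prove necessity (Section~\ref{sec:opt}), which is where the simplification lies. Two short lemmas replace the large deviation argument. They never estimate the loss of the best expert, and they involve only the learning rate $\eta=c/a$.

Several ingredients of the last step are borrowed. We keep Vovk's starting point: a distribution of predictions for which substitution fails, finitely many outcomes that witness the failure, and experts sampled from this distribution. Adversaries that balance weights are familiar from liar games and binary prediction \citep{spencer1992,cesa1996}. Approximating a mixture by sampling and a variance bound is Maurey's method \citep{pisier1981}. What we add is the observation that the guarantee to be refuted keeps the exponential weights spread out, so that the balancing can go on until it produces a contradiction.

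\section{A simple picture of the argument}

Before the formal development, let us look at the case of guessing a bit, where the loss counts mistakes. This section is only an illustration, and nothing later depends on it.

Suppose that a learner promises to make at most $cm+a\ln n$ mistakes whenever some expert has made $m$. Put $\eta=c/a$ and give an expert with $m$ mistakes the weight $e^{-\eta m}$. The environment contradicts the learner in every round. After $t$ rounds, the promise then says that no expert weighs more than $ne^{-t/a}$.

Now imagine that the environment can always divide the experts into two camps of equal weight, one predicting $0$ and the other predicting $1$. Then the total weight after $t$ rounds is $nz^t$, where $z=(1+e^{-\eta})/2$. If $z>e^{-1/a}$, every expert's share of the total tends to zero. This is absurd, since the $n$ shares add up to one.

A nearly equal division is good enough, so the only obstacle is an expert with a large share. Early in the game there is no such expert, because $n$ is large. Late in the game there is none either, because we have just seen that the promise makes all shares small. For large $n$, these two periods overlap. The general proof has the same structure.

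\section{The prediction game}

We work in the setting of \citet{cabrera2024}, which extends that of \citet{vovk1998}. It consists of a set $\Omega$ of outcomes, a topological space $\Gamma$ of predictions with its Borel $\sigma$-algebra, and a loss function $\lambda\colon\Omega\times\Gamma\To[0,\infty]$.

\begin{definition}[Regularity]
The triple $(\Omega,\Gamma,\lambda)$ is \emph{regular} if
\begin{enumerate}[(a)]
\item $\Gamma$ is compact;
\item $\lambda(\w,\cdot)$ is continuous for every $\w$;
\item some prediction $\g^\circ$ has finite loss on every outcome;
\item no prediction has zero loss on every outcome.
\end{enumerate}
\end{definition}

\begin{definition}[Aggregations and Generators]
An \emph{aggregation} $\A$ is a family of maps $\A_m\colon[0,\infty)^m\To[0,\infty)$, $m\ge1$, with the following properties.
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item Each $\A_m$ is continuous in each argument.
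\item Each $\A_m$ is strictly increasing in each argument.
\item We have $\A_1(x)=x$ and, for $1\le i<m$,
\[
\A_m(x_1,\ldots,x_m)=\A_2\big(\A_i(x_1,\ldots,x_i),\A_{m-i}(x_{i+1},\ldots,x_m)\big).
\]
\end{enumerate}
A \emph{generator} of $\A$ is a continuous, strictly increasing $u\colon[0,\infty)\To[0,\infty)$ such that $u(\A_m(x_1,\ldots,x_m))=\sum_i u(x_i)$ for all arguments.
\end{definition}

A generator is unbounded, since it takes all the values $m\,u(1)$. To allow infinite losses, we set $u(\infty)=\infty$ and let an aggregate be infinite if one of its arguments is.

\begin{definition}[Global Game]
Let $\A$ be an aggregation with generator $u$, and fix real numbers $c$ and $a$. In the game $\game(c,a)$, the environment first picks a set $\Theta$ of $n\ge1$ experts. In round $t=1,2,\ldots$ the environment announces advice $\xi_t\colon\Theta\To\Gamma$, the learner answers with $\g_t\in\Gamma$, and the environment reveals $\w_t\in\Omega$. All moves are public.

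Let $\A_T(\learner)$ and $\A_T(\theta)$ be the aggregates of the losses $\lambda(\w_t,\g_t)$ and $\lambda(\w_t,\xi_t(\theta))$, respectively, over $t\le T$. The learner \emph{wins} $\game(c,a)$ if it has a strategy which ensures, against every environment, that
\begin{align}\label{eq:goal}
u(\A_T(\learner))\le c\,u(\A_T(\theta))+a\ln n\qquad\text{for all }T\ge1,\ \theta\in\Theta.
\end{align}
\end{definition}

We use the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$.

\section{Aggregations are quasi-sums}\label{sec:quasi}

The following statement is the case of the theorem of \citet{aczel1948} that we need; see also \citep{craigen1989}. We prove it by the counting method for ordered semigroups that goes back to \citet{holder1901} and \citet{alimov1950}. The idea is to measure a loss by the number of unit losses that fit into it.

\begin{lemma}[Existence of a Generator]\label{lem:generator}
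Every aggregation has a generator.
\end{lemma}
\begin{proof}
Write $x*y=\A_2(x,y)$. By (A3), the operation $*$ is associative and $\A_m(x_1,\ldots,x_m)=x_1*\cdots*x_m$. Let $x^{(m)}$ denote the product of $m$ copies of $x$.

Since $0*(0*y)=(0*0)*y\ge0*y$, (A2) gives $0*y\ge y$, and likewise $y*0\ge y$. Hence $x*y\ge\max\{x,y\}$, and $1*y>y$. The sequence $1^{(m)}$ is therefore strictly increasing. It is unbounded, because a finite limit $z$ would satisfy $1*z=z$. So $N(x)\coloneqq\#\{m\ge1\mid 1^{(m)}\le x\}$ is finite, nondecreasing and unbounded. We have $x<1^{(N(x)+1)}$, and $1^{(N(x))}\le x$ if $N(x)\ge1$. It follows that
\begin{align}\label{eq:count}
N(x)+N(y)\le N(x*y)\le N(x)+N(y)+1.
\end{align}
By \eqref{eq:count}, the sequence $2^{-j}N(x^{(2^j)})$, $j\ge0$, has increments in $[0,2^{-j-1}]$. Let $u(x)$ be its limit. Then $u$ is nondecreasing, and it is unbounded since $u\ge N$.

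\emph{Additivity.} The number $(x*y)^{(m)}$ lies between $x^{(m)}*y^{(m)}$ and $y^{(m)}*x^{(m)}$, because replacing adjacent factors $x*y$ by $y*x$ always moves a product in the same direction. By \eqref{eq:count}, $N((x*y)^{(m)})$ thus differs from $N(x^{(m)})+N(y^{(m)})$ by at most $1$. Dividing by $m=2^j$ and passing to the limit gives $u(x*y)=u(x)+u(y)$.

\emph{Continuity.} Fix $x$. The monotone function $u$ has at most countably many discontinuities, so it is continuous at $x*z$ for some $z$. Then $u(\cdot)=u(\cdot*z)-u(z)$ is continuous at $x$.

\emph{Strict monotonicity.} Let $x<y$. As $u$ is continuous, nondecreasing and unbounded, there is a largest $v$ with $u(v)=u(x*0)$. By the intermediate value theorem, $v=x*z$ for some $z$. Now $y*z>v$, so $u(y*z)>u(x*z)$, that is, $u(y)>u(x)$.
\end{proof}

\begin{remark}
The rest of \citep[Lemma~4.2]{cabrera2024} follows at once, although we do not need it. If $\A_2(0,0)=0$, then $u(0)=2u(0)$, so $u(0)=0$. Any generator $v$ satisfies $N\le v/v(1)\le N+1$, and evaluating this at $x^{(2^j)}$ shows that $v=v(1)u$. If $\A$ is positively homogeneous, then $x\mapsto u(sx)$ is a generator for every $s>0$. Hence $u(sx)=u(s)u(x)$, and the increasing function $u$ is a power.
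\end{remark}

\section{The Aggregating Algorithm and its bound}\label{sec:aa}

From now on we fix a regular triple $(\Omega,\Gamma,\lambda)$, an aggregation $\A$ and a generator $u$.

\subsection{A change of variables}
As in \citep{cabrera2024}, put $\tl\coloneqq u\circ\lambda$. The map $u$ is continuous on $[0,\infty]$, finite at finite arguments and positive at positive ones. Hence $(\Omega,\Gamma,\tl)$ is regular as well. The quantities in \eqref{eq:goal} become ordinary sums,
\begin{align*}
\Loss_T&\coloneqq\sum_{t=1}^T\tl(\w_t,\g_t)=u(\A_T(\learner)),\\
\Loss_T(\theta)&\coloneqq\sum_{t=1}^T\tl(\w_t,\xi_t(\theta))=u(\A_T(\theta)).
\end{align*}

\subsection{The substitution constant}
For a learning rate $\eta\in(0,\infty)$ and a probability measure $Q$ on $\Gamma$, let
\begin{align*}
Z_Q(\w)\coloneqq\int_\Gamma e^{-\eta\tl(\w,\g)}\,Q(d\g),\qquad \psi_Q(\w)\coloneqq-\frac1\eta\ln Z_Q(\w).
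\end{align*}
A function $h\colon\Omega\To[0,\infty]$ is a \emph{superprediction} if $\tl(\cdot,\g)\le h$ for some $\g\in\Gamma$. With $\inf\varnothing=\infty$, define\footnote{This is the constant $c(\eta)$ of \citet{cabrera2024}. With their weighting profile $f_\eta=e^{-\eta u}$, the pseudo-prediction $\psi$ of $Q$ satisfies $f_\eta(\psi)=Z_Q$, so their condition $f_\eta(\lambda(\cdot,\g))\ge f_\eta(\psi)^c$ reads $\tl(\cdot,\g)\le c\,\psi_Q$. No $c\le0$ can qualify, by (d) and the point mass at $\g^\circ$.}
\begin{align}\label{eq:c}
c(\eta)\coloneqq\inf\{c>0\mid c\,\psi_Q\text{ is a superprediction for every }Q\}.
\end{align}

\begin{lemma}[Substitution]\label{lem:subst}
\leavevmode
\begin{enumerate}[(i)]
\item A pointwise limit of a sequence of superpredictions is a superprediction.
\item We have $c(\eta)\ge1$.
\item Let $c,a>0$ and $\eta=c/a$. Then $c\ge c(\eta)$ if and only if
\begin{align}\label{eq:subst}
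\forall Q\ \ \exists\g\in\Gamma\ \ \forall\w\in\Omega\colon\qquad Z_Q(\w)\le e^{-\tl(\w,\g)/a}.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\tl(\cdot,\g_j)\le h_j$ and $h_j\to h$. By (a), the sequence $(\g_j)$ has a cluster point $\g$. By (b), $\tl(\cdot,\g)\le h$.

(ii) Suppose that the set in \eqref{eq:c} contains some $c<1$. Taking point masses for $Q$ shows that $ch$ is a superprediction whenever $h$ is. By (i), $0=\lim_j c^j\,\tl(\cdot,\g^\circ)$ is then a superprediction, contrary to (d).

(iii) Condition \eqref{eq:subst} says that $c$ belongs to the set in \eqref{eq:c}. This set is closed upwards. By (i) and (ii), it contains its infimum unless it is empty.
\end{proof}

\subsection{Weights and the loss bound}
Let $c,a>0$ and $\eta=c/a$. For any play of the game and any $t\ge0$, define the experts' weights, the total weight and, if $W_t>0$, the shares by
\begin{align*}
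P_t(\theta)\coloneqq e^{-\eta\Loss_t(\theta)},\qquad W_t\coloneqq\sum_{\theta\in\Theta}P_t(\theta),\qquad P_t^*(\theta)\coloneqq\frac{P_t(\theta)}{W_t}.
\end{align*}
Then $W_0=n$ and, whenever $W_{t-1}>0$,
\begin{align}\label{eq:step}
W_t=W_{t-1}\sum_{\theta\in\Theta}P_{t-1}^*(\theta)\,e^{-\eta\tl(\w_t,\xi_t(\theta))}.
\end{align}
Dividing \eqref{eq:goal} by $a$ and exponentiating puts the learner's goal in the equivalent form
\begin{align}\label{eq:goal-weights}
P_t(\theta)\le n\,e^{-\Loss_t/a}\qquad\text{for all }t\ge0,\ \theta\in\Theta,
\end{align}
where the case $t=0$ is trivial. Both directions of the theorem come from \eqref{eq:step} and \eqref{eq:goal-weights}. The first is the standard analysis of the AA \citep{vovk1990,chernov2010}.

\begin{lemma}[Bound for the AA]\label{lem:upper}
Let $c,a>0$ and $\eta=c/a$. If $c\ge c(\eta)$, then the learner wins $\game(c,a)$.
\end{lemma}
\begin{proof}
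In round $t$, let $Q$ be the image of $P_{t-1}^*$ under $\xi_t$, and let the learner choose $\g_t$ according to \eqref{eq:subst}. By \eqref{eq:step}, $W_t\le W_{t-1}e^{-\tl(\w_t,\g_t)/a}$. If $W_{t-1}=0$, this inequality holds for any $\g_t$. Hence $P_t(\theta)\le W_t\le ne^{-\Loss_t/a}$.
\end{proof}

This strategy is the AA for quasi-sums. For $c=c(\eta)$, the lemma gives the bound on the learner's loss in \citep[Theorem~6.3]{cabrera2024}.

\section{Optimality for quasi-sums}\label{sec:opt}

We now show that the environment can reverse the inequality in the last proof, with a margin, as soon as \eqref{eq:subst} fails.

\subsection{One round}
Experts with small shares can imitate any distribution $Q$, whatever the exact values of their shares are.

\begin{lemma}[Gain in One Round]\label{lem:round}
Let $c,a>0$, $\eta=c/a$ and $c<c(\eta)$. There are $\delta,\rho\in(0,1)$ with the following property. For every probability vector $p$ on a finite set $\Theta$ with $\max_\theta p(\theta)\le\rho$, there is advice $\xi\colon\Theta\To\Gamma$ such that
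\begin{align*}
\forall\g\in\Gamma\ \ \exists\w\in\Omega\colon\qquad\sum_{\theta\in\Theta}p(\theta)\,e^{-\eta\tl(\w,\xi(\theta))}\ge e^{-\tl(\w,\g)/a}+\delta.
\end{align*}
\end{lemma}
\begin{proof}
Since \eqref{eq:subst} fails, there is a $Q$ for which the open sets
\begin{align*}
U_{\w,\delta}\coloneqq\{\g\in\Gamma\mid Z_Q(\w)>e^{-\tl(\w,\g)/a}+2\delta\},\qquad\w\in\Omega,\ 0<\delta<1,
\end{align*}
cover $\Gamma$. They grow as $\delta$ decreases. By compactness, there are a single $\delta$ and a finite set $\Omega_0\subseteq\Omega$ such that the sets $U_{\w,\delta}$, $\w\in\Omega_0$, cover $\Gamma$. Put $\rho\coloneqq\delta^2/(2|\Omega_0|)$.

Draw the $\xi(\theta)$ independently from $Q$, and call the sum in the statement $S(\w)$. It has mean $Z_Q(\w)$ and variance at most $\sum_\theta p(\theta)^2\le\rho$. By Chebyshev's inequality, the probability that $S(\w)<Z_Q(\w)-\delta$ for some $\w\in\Omega_0$ is at most $|\Omega_0|\rho/\delta^2=1/2$. Fix a $\xi$ for which this does not happen. Given $\g$, take $\w\in\Omega_0$ with $\g\in U_{\w,\delta}$.
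\end{proof}

\subsection{The whole game}
It remains to see that the shares stay small.

\begin{lemma}[No Expert Becomes Heavy]\label{lem:lower}
Let $c,a>0$ and $\eta=c/a$. If $c<c(\eta)$, then the learner does not win $\game(c,a)$.
\end{lemma}
\begin{proof}
Take $\delta$ and $\rho$ from Lemma~\ref{lem:round}, and choose an integer $s$ with $(1+\delta)^{-s}\le\rho$. The environment picks any $n\ge1/(\rho\delta^s)$. In round $t$ it chooses $\xi_t$, and after seeing $\g_t$ the outcome $\w_t$, by Lemma~\ref{lem:round} with $p=P_{t-1}^*$. If that lemma does not apply, it plays arbitrarily.

Suppose that the learner maintains \eqref{eq:goal-weights}. We show by induction that, for all $t\ge0$, we have $W_t>0$ and
\begin{align}\label{eq:light}
\max_\theta P_t^*(\theta)\le\min\left\{\frac{1}{n\delta^t},\ \frac{1}{(1+\delta)^t}\right\}\le\rho.
\end{align}
The second inequality always holds: the first entry of the minimum is at most $\rho$ for $t\le s$, and the second one is for $t\ge s$.

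Assume the claim at all times before $t$. Then Lemma~\ref{lem:round} applied in rounds $1,\ldots,t$, and \eqref{eq:step} gives
\begin{align*}
W_t\ge n\prod_{i=1}^t\left(e^{-\tl(\w_i,\g_i)/a}+\delta\right).
\end{align*}
Each factor is at least $\delta$. It is also at least $(1+\delta)e^{-\tl(\w_i,\g_i)/a}$, because $\tl\ge0$. Therefore
\begin{align*}
W_t\ge n\delta^t\qquad\text{and}\qquad W_t\ge(1+\delta)^t\,ne^{-\Loss_t/a}\ge(1+\delta)^tP_t(\theta),
\end{align*}
where the last step is \eqref{eq:goal-weights}. Since $P_t(\theta)\le1$, this proves the claim at time $t$.

The shares add up to one, so \eqref{eq:light} yields $(1+\delta)^t\le n$ for all $t$. This is a contradiction.
\end{proof}

\begin{remark}
The environment's strategy is deterministic and is the same for all learners. Sampling only served to show that suitable advice exists. For every sufficiently large $n$, the strategy forces a violation of \eqref{eq:goal} within $1+\ln n/\ln(1+\delta)$ rounds.
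\end{remark}

\subsection{AA-optimality}
To cover the boundary case $a=0$, we put $c(\infty)\coloneqq\sup_{0<\eta<\infty}c(\eta)$ and read $c(\infty)/\infty$ as $0$.

\begin{theorem}[Optimality of the AA for Quasi-Sums]\label{thm:main}
Let $(\Omega,\Gamma,\lambda)$ be regular, and let $\A$ be continuous, strictly increasing and associative in the sense of \textnormal{(A1)--(A3)}. Then $\A$ has a generator. For any generator $u$ and any real $c$ and $a$, the learner wins $\game(c,a)$ if and only if
\begin{align}\label{eq:condition}
c\ge c(\eta)\quad\text{and}\quad a\ge\frac{c(\eta)}{\eta}\qquad\text{for some }\eta\in(0,\infty].
\end{align}
If this holds and $a>0$, then one can take the finite learning rate $\eta=c/a$.
\end{theorem}
\begin{proof}
A generator exists by Lemma~\ref{lem:generator}.

\emph{The case $c,a>0$.} If the learner wins, Lemma~\ref{lem:lower} gives $c\ge c(\eta)$ for $\eta=c/a$, and then $a=c/\eta\ge c(\eta)/\eta$. Conversely, assume \eqref{eq:condition}. We may take $\eta$ finite, since $\eta=\infty$ can be replaced by $c/a$. By Lemma~\ref{lem:upper} the learner wins $\game(c(\eta),c(\eta)/\eta)$, and hence also $\game(c,a)$.

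\emph{The case $c>0$, $a=0$.} Here \eqref{eq:condition} says that $c\ge c(\eta)$ for all finite $\eta$. A learner who wins $\game(c,0)$ wins every $\game(c,c/\eta)$, so the condition is necessary by Lemma~\ref{lem:lower}. Conversely, assume it, and let $Q$ be the image of the uniform distribution on $\Theta$ under $\xi_t$. For every $\eta$, the superprediction $c\,\psi_Q$ is at most $c\min_\theta\tl(\cdot,\xi_t(\theta))+(c/\eta)\ln n$, so this function is a superprediction too. Letting $\eta\to\infty$, Lemma~\ref{lem:subst}(i) provides a $\g_t$ with $\tl(\cdot,\g_t)\le c\min_\theta\tl(\cdot,\xi_t(\theta))$. These predictions win $\game(c,0)$.

\emph{The case $c\le0$ or $a<0$.} Condition \eqref{eq:condition} fails by Lemma~\ref{lem:subst}(ii). The learner loses in the first round if all experts predict $\g^\circ$. For $c\le0$, take $n=1$ and an outcome with $\tl(\w_1,\g_1)>0$. For $a<0$, fix any outcome and take $n$ so large that the right-hand side of \eqref{eq:goal} is negative.
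\end{proof}

\begin{remark}
\citet[Theorem~6.7]{cabrera2024} write the range of learning rates as $[0,\infty)$. The value $\eta=0$, understood as a limit, contributes nothing, since $c(\eta)/\eta\ge1/\eta$. So for $a\neq0$ the two statements coincide. For $a=0$ the value $\eta=\infty$ has to be admitted, as it is by \citet{vovk1998}. Indeed, if $\Gamma$ is a single point and $\lambda\equiv1$, then the learner wins $\game(1,0)$, although $c(\eta)/\eta>0$ for every finite $\eta$.
\end{remark}

\section{Conclusion}

We have proved the optimality of the Aggregating Algorithm for quasi-sums directly from the axioms. The choice $u(x)=x$ gives a short proof of Vovk's theorem for the ordinary sum. For positive constants, the one-round condition \eqref{eq:subst} decides the whole game. If it holds, the learner keeps the total weight below $ne^{-\Loss_t/a}$. If it fails, the environment drives the total weight so far above this level that some single expert must exceed it too.

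\end{document}
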